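# Uniform Approximation by Residual Networks on Manifolds: Large Steps and the Exceptional Two-Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network that stays on a manifold $M$, by exponential-map updates or by short projected updates, can only realize maps homotopic to the identity. We ask whether it approximates all such maps uniformly. For exponential-map networks we settle this on every closed manifold of constant curvature. The answer is yes, with exactly two exceptions: $S^2$ and $\mathbb{RP}^2$. In particular, these networks are universal on $\mathrm{SO}(3)$, and three layers suffice on $S^d$ for $d\ge3$. On $S^2$, an open set of degree-one maps is out of reach at every depth, width and step size. We also show that depth cannot substitute for step size. On any closed manifold of dimension $d\ge2$, universality requires steps of length at least $1/(2d)$ times the radius of the universal cover. Sufficiently small steps also fail on every non-contractible compact manifold with boundary, whereas they suffice on balls. The negative results allow non-invertible layers with arbitrary Lipschitz constants.

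## 1 Introduction

When the state of a model is a direction or a rotation, it is natural to keep every hidden state on the corresponding manifold. Elamvazhuthi et al. (2026) call such networks *intermediate-augmented architectures* (IAAs). They compare them with *final-augmented architectures* (FAAs), which impose the constraint once, at the output.

They prove that projected FAAs approximate every continuous target uniformly, and that the continuous-time limits of IAAs are universal in $L^2$. In the uniform norm they identify one obstruction for these flows: the target must be homotopic to the identity. They leave finite-depth IAAs open.

Finite-depth IAAs differ from flows because a layer can fold the manifold, so arguments based on invertibility do not apply. This leads to the question: *is homotopy the only price of enforcing the constraint at every layer?*

**Problem formulation.** Let $M$ be a compact, connected Riemannian manifold of dimension $d\ge2$, possibly with boundary. An IAA is a finite composition of *exponential layers* (when $\partial M=\emptyset$) or of *projected layers* (when $M\subset\mathbb R^D$):
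$$
x\mapsto\exp_x v(x),\qquad\qquad x\mapsto P_M\bigl(x+w(x)\bigr).
$$
Here $v$ is a tangent vector field, $w$ is an ambient one, and $P_M$ is the metric projection, which must be single-valued where it is evaluated. No coordinates are added to the state.

We let $v$ and $w$ be arbitrary continuous fields, chosen separately in each layer. Composition is continuous in the uniform topology, so any uniformly dense class of neural networks gives the same closure.

Let $\mathcal H(M)$ be the set of continuous self-maps homotopic to the identity. We call a class of maps **universal** if its uniform closure contains $\mathcal H(M)$.

**Contributions.**

**(1) Universality of exponential IAAs.** Theorem 2.2 shows that exponential IAAs are universal on every spherical space form of dimension at least three, including $\mathrm{SO}(3)$. On $S^d$ with $d\ge3$, three layers suffice.

**(2) Failure on the two-sphere.** Theorem 2.3 gives an explicit degree-one target on $S^2$ that exponential IAAs cannot approximate at any depth. Together with (1), this classifies the closed manifolds of constant curvature (Theorem 2.1).

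**(3) A lower bound on step size.** Theorem 3.1 shows that short steps are never universal on a closed manifold, whichever map enforces the constraint. If the fundamental group is infinite, no finite bound on step length permits universality. In dimensions two and three, arbitrarily short steps are universal exactly on balls (Corollary 3.3).

**Related work and comparison.** Exponential IAAs are the Riemannian residual networks of Katsman et al. (2023). The closest positive result we know is that of Elamvazhuthi et al. (2023), which builds on Agrachev and Caponigro (2009). It treats narrow networks, but its targets are diffeomorphisms isotopic to the identity. Kratsios and Papon (2022) give homotopy obstructions for networks with an exponential readout. Zhang et al. (2026) compare exponential, projection and Cayley updates on spheres in terms of stability and training.

In Euclidean space, obstructions have been derived from invertibility (Dupont et al., 2019), from the absence of critical points (Kuehn et al., 2026), and from the preservation of linking numbers (Ren and Lim, 2026). Ren and Lim also show that residual layers escape their obstruction by folding. The obstructions below survive folding.

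Several classical ideas enter the proofs.

- Theorem 2.2 cancels coincidences of opposite index, following Wecken (1942) and Brooks (1972). Here one map must remain a diffeomorphism and the other may move only slightly. Kelly (1995) removes fixed points of homeomorphisms by isotopy in dimension at least five.
- The exceptional role of surfaces parallels Jiang (1984). Our obstruction on $S^2$ is a form of the three-term relation of Arnold (1969).
- Theorem 3.1 is in the spirit of Newman's (1931) theorem that periodic maps cannot have uniformly small orbits. Its proof uses a homological version of the Hex lemma (Gale, 1979).

Table 1 summarizes the comparison.

| Constraint set | Layers | Earlier uniform guarantee | This paper |
|---|---|---|---|
| $S^d$, $d\ge3$ | exponential | flow maps | universal with three layers |
| $\mathrm{SO}(3)$ and other $S^d/\Gamma$, $d\ge3$ | exponential | flow maps | universal |
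| $S^2$, $\mathbb{RP}^2$ | exponential | flow maps | not universal |
| any closed manifold | short steps | flow maps | not universal |
| non-contractible, with boundary | short steps | – | not universal |

*Table 1: Uniform approximation by IAAs.*

**Notation.** Spheres have radius one, and $\widetilde M$ is the universal cover with the lifted metric. A map $g:S^d\to S^d$ is *antipode-free* if it is continuous and $g(x)\ne-x$ for all $x$. The antipode-free maps are exactly the exponential layers with $\|v\|<\pi$. Appendix A lists further symbols.

## 2 Exponential Architectures

Let $\mathcal E(M)$ be the class of finite compositions of exponential layers. Scaling the fields to zero shows that $\mathcal E(M)\subset\mathcal H(M)$. Since $\mathcal H(M)$ is closed, universality is the strongest guarantee that could hold.

**Theorem 2.1.** *Let $M$ be a closed, connected manifold of constant sectional curvature. Then $\mathcal E(M)$ is universal if and only if $M$ is neither $S^2$ nor $\mathbb{RP}^2$.*

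Nonpositive curvature is the easy case. Lift $\Psi\in\mathcal H(M)$ to a map $\widetilde\Psi$ that commutes with deck transformations. By the Cartan–Hadamard theorem, $v(x)=\exp_x^{-1}\widetilde\Psi(x)$ is continuous, and it descends to $M$. Thus $\Psi$ is a single layer. The next two theorems cover positive curvature.

**Theorem 2.2.** *Let $M=S^d/\Gamma$, where $d\ge3$ and $\Gamma$ is a finite group of isometries acting freely. For every $\Psi\in\mathcal H(M)$ and $\varepsilon>0$, there are a diffeomorphism $\phi$ isotopic to the identity and an exponential layer $g$ with $\|v\|<\pi$ such that*
$$
\sup_{x\in M}d_M\bigl(g(\phi(x)),\Psi(x)\bigr)<\varepsilon .
$$
*Hence $\mathcal E(M)$ is universal. If $M=S^d$, compositions of three antipode-free layers are already universal.*

Thus a flow followed by one large step suffices. On $\mathrm{SO}(3)=S^3/\{\pm1\}$, the exponential layers are the Lie-algebra updates $R\mapsto\operatorname{Exp}(\xi(R))R$.

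**Proof sketch.** On the sphere, $\Psi\circ\phi^{-1}$ is antipode-free exactly when $\Psi(x)\ne-\phi(x)$ for all $x$. The coincidences of $\Psi$ and $-\phi$ have total index zero, so we cancel them in pairs. A pair can be removed if it is joined by an arc that $\phi$ shrinks to a point and that $\Psi$ folds in half. To produce such arcs, we sweep out a null-homotopy by a fine zigzag. Any two consecutive legs of the zigzag form an arc that $\Psi$ almost folds in half. The details are in Appendix C.1.

That argument needs generic curves to be disjoint. On surfaces they cross, and the conclusion fails.

**Theorem 2.3.** *There is a smooth degree-one map of $S^2$ that is not a uniform limit of compositions of antipode-free maps. Neither $\mathcal E(S^2)$ nor $\mathcal E(\mathbb{RP}^2)$ is universal.*

**Proof sketch.** The target wraps two discs once around the sphere, with opposite orientations. It squeezes the collars of these discs onto two arcs that cross. A degree argument shows that any good approximant must merge the resulting sheets in one and the same layer, however deep it is. Since that layer is antipode-free, points with a common image lie in a common complex affine line, so their cyclic differences sum to zero. The crossing of the arcs forces a triple whose three differences are nonzero and have the same argument. This is a contradiction. See Appendices B and C.2.

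The Cayley update and the projection of a tangent update are antipode-free, so the theorem covers them too. It also gives an exact threshold for projected IAAs.

**Corollary 2.4.** *Projected IAAs on $S^2\subset\mathbb R^3$ with $\|w\|\le s$ in each layer are universal if and only if $s>1$.*

Indeed, $P_M(x+w)=-x$ forces $\|w\|>1$. Conversely, if $s>1$, the field $w(x)=-x+\frac{s-1}{2}\Psi(x)$ realizes $\Psi$ in one layer. That layer cancels its skip connection and is in effect an FAA.

## 3 Architectures with Bounded Steps

The last layer in Theorem 2.2 may move points almost to their antipodes. The neural ODE viewpoint suggests replacing it by many short steps. We show that this is impossible in general.

Call a continuous map $g:M\to M$ an *$r$-step* if it is joined to the identity by a homotopy in which every point travels a path of length at most $r$. Let $\mathcal S_r(M)$ be the class of finite compositions of $r$-steps.

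An exponential layer with $\|v\|\le r$ is an $r$-step. If $M\subset\mathbb R^D$ has reach $\alpha$ and $s<\alpha$, then $P_M$ is $\alpha/(\alpha-s)$-Lipschitz within distance $s$ of $M$ (Federer, 1959, Theorem 4.8). Hence a projected layer with $\|w\|\le s$ is an $r$-step for $r=s\alpha/(\alpha-s)$.

Write $\operatorname{rad}(\widetilde M)=\inf_z\sup_x d_{\widetilde M}(z,x)$.

**Theorem 3.1.** *Let $M$ be a compact, connected Riemannian manifold of dimension $d\ge2$, possibly with boundary. Then $\mathcal S_r(M)$ is not universal in each of the following cases:*

*(a) $\partial M=\emptyset$ and $r<\operatorname{rad}(\widetilde M)/(2d)$;*

*(b) $\pi_1(M)$ is infinite and $r$ is arbitrary;*

*(c) $M$ is not contractible and $r$ is sufficiently small.*

By Theorem 2.2, the critical step length on $S^d/\Gamma$ with $d\ge3$ therefore lies in $[\pi/(2d),\pi]$. On $\mathrm{SO}(3)$, updates with rotation angles below $2\pi$ are universal, while a cap on the angle below $\pi/3$ destroys universality.

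**Proof sketch.** We again design a target whose folds must be made in a single layer. Earlier layers may distort $M$ arbitrarily, so we track cycles rather than points. The critical layer must unlink certain pairs of cycles, and it can do so only if they come within $2r$ of each other. By duality, a $j$-cycle near a given hidden point then produces a $(j+1)$-cycle at most $2r$ farther away. After $d$ rounds, the whole hidden manifold lies within $2dr$ of that point. The details are in Appendix C.3.

Some topological hypothesis is needed in (c).

**Proposition 3.2.** *If $M$ is homeomorphic to a closed ball, then every continuous self-map of $M$ lies in $\mathcal S_r(M)$ for every $r>0$. If $M\subset\mathbb R^D$, the factors can be taken to be projected layers with arbitrarily small residuals.*

The proof, in Appendix C.4, rescales the target, as Bartlett et al. (2018) do for invertible maps. Compact contractible manifolds of dimension two or three are balls, by the classification of surfaces and the Poincaré theorem. We obtain the following.

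**Corollary 3.3.** *For $d\in\{2,3\}$, the class $\mathcal S_r(M)$ is universal for every $r>0$ if and only if $M$ is a ball.*

## 4 Conclusion

Enforcing the constraint at every layer can cost more than a homotopy condition. It does so for short steps on every closed manifold of dimension at least two, and for exponential steps of any length on $S^2$. A projected FAA approximates all the targets that these IAAs miss. On $\mathrm{SO}(3)$ and on higher spheres, one large step removes the extra cost.

We have not classified $\mathcal E(M)$ for variable curvature, found the exact critical step length, or treated contractible manifolds other than balls. The results are qualitative: they give neither width bounds nor the size of the unavoidable error.

### Broader Impact Statement

The paper concerns the expressive power of known architectures and introduces no data or deployed system.

## Appendix A. Notation

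Except in Appendix C.1, homology, degrees and intersection numbers are taken modulo 2 unless stated otherwise.

| Symbol | Description |
|---|---|
| $\Gamma$ | Deck group of $\widetilde M\to M$. |
| $X$, $Y$ | The interior of $\widetilde M$, and $\widetilde M$ with an open collar attached. Both equal $\widetilde M$ if $M$ is closed. |
| $\deg(h,E,z)$ | Degree of $h$ on a closed $d$-ball $E$, over a point $z\notin h(\partial E)$. |
| $\theta_h$ | Pullback by $h\times h$ of the Thom class of the diagonal in $Y\times Y$, for $h:X\to Y$. |
| $c\cdot_h c'$ | Intersection number $\langle\theta_h,c\times c'\rangle$ of the images of two chains of complementary dimensions. |
| $\mathbb D^k$ | Closed unit ball of $\mathbb R^k$. |

The number $c\cdot_hc'$ is defined when the image of each chain misses the image of the other's boundary. It is constant along homotopies of $h$ that preserve this condition.

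## Appendix B. The Critical Layer

Both negative results use the fact that a network cannot separate two inputs once it has merged them.

### B.1 Merging numbers

Fix a continuous map $f:X\to X$. A sequence of continuous maps $h_n:X\to Y$ is a *hidden sequence* if $G_n\circ h_n\to f$ uniformly for some continuous maps $G_n:Y\to\widetilde M$. For compact sets $A,A'\subset X$,
$$
f(A)\cap f(A')=\emptyset\quad\Longrightarrow\quad h_n(A)\cap h_n(A')=\emptyset\ \text{ for large }n. \tag{1}
$$

A point is *regular* if $f$ is injective, and hence a local homeomorphism, near it. A pair $(u,v)$ is *admissible* if $f(u)=f(v)$ and $v$ is regular. Choose a closed ball $E$ around $v$ on which $f$ is injective, and define the *merging number*
$$
m(u,v)=\deg\bigl(h_n,E,h_n(u)\bigr).
$$
This is a sequence in $\mathbb F_2$, defined for large $n$ by (1). Equalities between such sequences are meant for all large $n$. By (1) and excision, $m(u,v)$ does not depend on $E$.

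**Lemma B.1.** *Merging numbers have the following properties.*

*(i) $m$ is locally constant on the set of admissible pairs.*

*(ii) Let $A,A'$ be compact submanifolds of complementary dimensions. Suppose the pairs $(u,v)\in A\times A'$ with $f(u)=f(v)$ are finitely many, interior and admissible, and that the images cross transversally at each. Then $A\cdot_{h_n}A'=\sum m(u,v)$, summed over these pairs.*

*(iii) If $u$ is also regular, then $m(u,v)=m(v,u)$.*

*(iv) $m(v,v)=1$.*

*(v) If $m(u,v)=1$, then $m(u,w)=m(v,w)$ for every regular $w$ with $f(w)=f(v)$. Moreover, for each small ball $E$ around $v$, there is a neighborhood $N$ of $u$ with $h_n(N)\subset h_n(E)$ for large $n$.*

*Proof.* Take coordinates centered at $f(v)$ in which $f(E)$ is the ball of radius 2. Let $N$ be a closed ball around $u$ on which $|f|<1$. By (1), the connected set $h_n(N)$ misses $h_n(\partial E)$ for large $n$. Hence
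$$
\deg\bigl(h_n,E,h_n(u')\bigr)=m(u,v)\quad\text{simultaneously for all }u'\in N. \tag{2}
$$
This proves (i) and the second claim of (v).

For $0<\rho<1$, put $W_\rho=\{(u',v')\in N\times E:|f(u')-f(v')|\ge\rho\}$. The group $H_d(N\times E,W_\rho)$ is $\mathbb F_2$, generated by $\{u\}\times E$. On this generator, $\theta_f$ equals 1 and $\theta_{h_n}$ equals $m(u,v)$. So $\theta_{h_n}=m(u,v)\,\theta_f$ on every relative cycle.

Apply this, with $\rho$ small, to a small piece of $A\times A'$ around each pair. By (1) the rest of $A\times A'$ contributes nothing, which gives (ii). Applying it to $N\times\{v\}$, with $f$ injective on $N$, gives (iii).

For (iv), let $Z_n=G_n^{-1}(f(v))$. For large $n$ we have $\deg(G_nh_n,E,f(v))=1$, so the class $(h_n)_*[E]\in H_d(Y,Y\setminus Z_n)$ is nonzero. Since $Z_n$ is closed, such a class is determined by its local degrees at the points of $Z_n$ (Bredon, 1993, Theorem VI.7.8). Thus $\deg(h_n,E,z_n)=1$ for some $z_n\in Z_n$. Write $z_n=h_n(v_n)$ with $v_n\in E$. Then $G_nh_n(v_n)=f(v)$, so $v_n\to v$, and (2) gives (iv).

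Finally, if $m(u,v)=1$, then $h_n(u)=h_n(v_n)$ for some $v_n\in E$, and again $v_n\to v$. Applying (2) to the pair $(v,w)$ gives $m(u,w)=m(v,w)$. ∎

### B.2 A family of targets

Fix a small closed ball $B\subset X$ with center $p$, and put $P=\Gamma p$. Let $\kappa$ be an equivariant radial map that collapses each translate of $B$ to its center. It is the identity outside slightly larger balls, and it maps the *base* $X\setminus\Gamma B$ homeomorphically onto $X\setminus P$. Let $b$ be the inverse of this homeomorphism.

An *insert* is a continuous map $\tau:B\to X$ such that

- $\tau(\partial B)=\{p\}$, and $\tau$ is null-homotopic relative to $\partial B$;
- only finitely many interior points of $B$ are sent to $P$.

Let $f$ be the equivariant map that equals $\tau$ on $B$ and $\kappa$ outside $\Gamma B$. It covers a map $\Psi_\tau\in\mathcal H(M)$. Every base point is regular.

Since $d\ge2$, the set $\operatorname{int}B\setminus f^{-1}(P)$ is connected. By Lemma B.1(i), the number
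$$
\mu=m\bigl(u,b(f(u))\bigr)
$$
is the same for all $u$ in this set.

**Lemma B.2.** *Let each $F_n$ be a finite composition of continuous self-maps of $\widetilde M$, called layers. Suppose $\gamma_nF_n\to f$ uniformly, with $\gamma_n\in\Gamma$. Then, for large $n$, $F_n$ has a layer $g_n$ with the following property. If $h_n^-$ is the composition of the preceding layers and $h_n^+=g_nh_n^-$, then the merging numbers $m^\pm$ of these hidden sequences satisfy*
$$
\mu^-=0,\qquad\mu^+=1.
$$
*Moreover, $m^+(u,v)=1$ for every admissible pair in $\operatorname{int}B$ with $f(u)\notin P$.*

*Proof.* Fix $u_0\in\operatorname{int}B\setminus f^{-1}(P)$ and a ball $E$ in the base around $b(f(u_0))$. For large $n$ we have $F_n(u_0)\notin F_n(\partial E)$. So $\deg(h,E,h(u_0))$ is defined for every initial portion $h$ of $F_n$. It equals 0 for the identity and 1 for $F_n$. Choose a layer at which it changes from 0 to 1.

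For the last claim, put $x=b(f(u))$. Since $m^+(u,x)=1$, Lemma B.1(v) and (iii) give $m^+(u,v)=m^+(x,v)=m^+(v,x)=1$. ∎

If compositions of layers on $M$ converge to $\Psi_\tau$, then their lifts converge to $f$ after suitable deck transformations. Lemma B.2 therefore applies to them.

## Appendix C. Proofs

### C.1 Proof of Theorem 2.2

In this subsection, self-maps of $S^d$ commute with $\Gamma$, and each modification is repeated on all translates. Arcs and balls are smooth, embedded and disjoint from their translates. Those chosen together are disjoint modulo $\Gamma$. For arcs this is general position, since $d\ge3$.

Let $\mathcal A$ be the set of smooth maps that are uniform limits of diffeomorphisms equivariantly isotopic to $-\mathrm{id}$. A *collapse* of a ball $D$ is a smooth radial map, supported near $D$, that sends $D$ to its center and is a diffeomorphism from the complement of $D$ onto the complement of that center. The set $\mathcal A$ is preserved by composition on either side with collapses and with flows.

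Let $f$ be the lift of $\Psi$ that is equivariantly homotopic to the identity. A *coincidence* is a solution of $f(x)=a(x)$. Its *index* is the integer local degree of $f-a$ in oriented charts. We will find $a\in\mathcal A$ and a small perturbation of $f$ with no coincidences.

A change of $f$ is *negligible* if it can be made arbitrarily small. Since $d\ge3$, a negligible change near an arc $\beta$ makes $f(\beta)$ disjoint from any given smooth curve. If $\beta$ contains no coincidence, this creates none. The symbol $O(\varepsilon)$ hides absolute constants.

**Lemma C.1.** *Let $\Omega$ be a connected open set, disjoint from its translates, on which $a$ and $f$ take values in a ball of small radius $\varepsilon$. Suppose the coincidences in $\Omega$ form a compact set of total index $q$. An $O(\varepsilon)$ change of $f$, compactly supported in $\Omega$, reduces this set to any prescribed point of $\Omega$. If $q=0$, it can be made empty.*

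*Proof.* Work in a chart around the ball. Perturb $f-a$ to have finitely many zeros in $\Omega$. Enclose them in a smooth ball in $\Omega$ centered at the prescribed point. On that ball, replace $f-a$ by the cone on its boundary values. If $q=0$, Hopf's degree theorem gives instead a nowhere-zero extension, which can be scaled to have no larger supremum norm. ∎

We will use the following *stability* property. If there are finitely many coincidences, then a sufficiently small change of $a$ can be compensated by a small change of $f$, so that the coincidences and their indices are unchanged. This follows by applying Lemma C.1 near each coincidence.

The next lemma enlarges the region on which $a$ is constant.

**Lemma C.2.** *Let an arc $\Theta$ be the union of consecutive closed subarcs $\Theta_0$ and $\Theta_1$. Suppose $a\equiv y$ near $\Theta_0$, and $\Theta_1$ contains no coincidence. After a negligible change of $f$, we can replace $a$ by a map in $\mathcal A$ that equals $y$ near all of $\Theta$, with the same coincidences and indices.*

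*Proof.* Arrange that $f(\Theta_1)\cap a(\Theta_1)=\emptyset$. Then $f(N)\cap a(N)=\emptyset$ for a thin neighborhood $N$ of $\Theta_1$. Let $\chi$ be a flow map supported in $N$ that slides $\Theta$ backward into the initial portion near which $a\equiv y$. Take $a\circ\chi$. ∎

A ball on which $a$ is constant can then be moved as a whole.

**Lemma C.3.** *Suppose $a\equiv y$ near balls $D_1,\dots,D_k$, with $y\notin f(\partial D_i)$ and finitely many coincidences outside the balls. Let $y_i'$ lie in the same component of $S^d\setminus f(\partial D_i)$ as $y$. After a negligible change of $f$ outside the balls, we can replace $a$ by a map in $\mathcal A$ that sends each $D_i$ to a single point arbitrarily near $y_i'$. The coincidences and indices outside the balls are unchanged.*

*Proof.* Let $\chi$ collapse the balls, with support where $a\equiv y$, so that $a\chi=a$. Approximate $a$ by a diffeomorphism $a_0\in\mathcal A$, and put $a_1=a_0\chi$. Then $a_1$ is close to $a$, and stability preserves the coincidences outside the balls.

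The points $y_i=a_1(D_i)$ are distinct modulo $\Gamma$ and close to $y$. Choose disjoint arcs $T_i$ from $y_i$ to points near $y_i'$, avoiding $f(\partial D_i)$ and the values at the outside coincidences. Then $a_1^{-1}(T_i)=D_i\cup\beta_i$, where $\beta_i$ is a half-open arc accumulating on $\partial D_i$.

Near $\partial D_i$, the map $f$ already misses $T_i$. A negligible change along the rest of $\beta_i$ gives $f(\beta_i)\cap T_i=\emptyset$. By compactness, a thin neighborhood $N_i$ of $T_i$ satisfies
$$
f\bigl(a_1^{-1}(N_i)\setminus\operatorname{int}D_i\bigr)\cap N_i=\emptyset .
$$
Follow $a_1$ by a flow supported in $N_i$ that carries $y_i$ to the other end of $T_i$. By the displayed property, this creates no coincidence outside $D_i$. ∎

**Two local models.** Suppose $a\equiv y$ near a parametrized arc $\alpha$. In the *straight* case the parameter interval is $[0,1]$ and $\lambda(s)=s$. In the *folded* case it is $[-1,1]$ and $\lambda(s)=1-|s|$. Suppose $f\circ\alpha$ is within $O(\varepsilon)$ of $c\circ\lambda$, for a path $c:[0,1]\to S^d$ with $c(0)=y$.

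Perturb $c$ to a smooth embedding starting at $y$. Extend it to an embedding $\sigma:[-1,2]\times\mathbb R^{d-1}\to S^d$ with $\sigma(t,0)=c(t)$ for $t\in[0,1]$. In tubular coordinates $(s,w)$ around $\alpha$, define
$$
\hat f(s,w)=\sigma(\lambda(s),w).
$$
This map equals $y$ only at the ends of $\alpha$ where $\lambda=0$. By reflecting $w$, we can choose the index at the initial end to be either of $\pm1$. In the folded case, the other end has the opposite index.

Let $D$ be a thin ball with $\alpha$ in its interior.

- In the straight case, $\hat f$ embeds $D$, and $\hat f(\partial D)$ misses $c$.
- In the folded case, $\hat f(\partial D)$ misses the arc $\sigma([0,2]\times\{0\})$, which joins $y$ to a point outside $\hat f(D)$.

**Lemma C.4.** *Let $Q$ be an open set containing the coincidences on $\alpha$ and the ends where $\lambda=0$. There is an $O(\varepsilon)$ homotopy from $f$ to a map that equals $\hat f$ near $\alpha$. It is supported in an arbitrarily thin neighborhood of $\alpha$, and the coincidences in that neighborhood stay in a compact subset of $Q$.*

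*Proof.* Shrink $Q$ to a relatively compact open subset $Q'$ with the same property. Near $\alpha$, join $f$ to $\hat f$ by short geodesics. On $(\alpha\setminus Q')\times[0,1]$ this is a two-parameter family that misses $y$ at times 0 and 1. Since $d\ge3$, a small perturbation of the homotopy, fixed at those times, makes the family miss $y$ throughout. The same then holds near $\alpha\setminus Q'$. Multiply the time parameter by a cutoff function that equals one near $\alpha$ and has sufficiently thin support. ∎

**Proof of Theorem 2.2.** Start with $a=-\mathrm{id}$, and perturb $f$ so that all coincidences are transverse. Their indices are $\pm1$, are constant on $\Gamma$-orbits, and sum to
$$
\deg f+(-1)^d\deg a=1+(-1)^d(-1)^{d+1}=0 .
$$
It suffices to show, for every $\varepsilon>0$, that two coincidences $x_+,x_-$ of indices $+1,-1$ can be removed by changing $a$ within $\mathcal A$ and changing $f$ by $O(\varepsilon)$. The other orbits of coincidences will be preserved: all arcs below are chosen to avoid them, or their values in the case of arcs in the target.

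Fix a small ball $Q_*$ around $x_-$ that contains no other coincidence and on which $f$ varies by less than $\varepsilon$.

*Step 1: bring both coincidences into $Q_*$.* Collapse a tiny ball around $x_+$ and use stability. Now $a$ is constant near $x_+$. Choose an arc $\alpha$ from $x_+$ to a point of $Q_*$, avoiding $x_-$. By Lemma C.2, we may assume $a$ is constant near $\alpha$.

Apply Lemma C.4 with the straight model of index $+1$, taking $Q$ to be a tiny ball around $x_+$. The total index in $Q$ remains $+1$. So the coincidences in the connected set $Q\setminus\alpha$ have total index zero, and Lemma C.1 removes them.

Choose a thin ball $D$ around $\alpha$ on which $f=\hat f$. By Lemma C.3, move the point $a(D)$ close to $c(1)$. The only coincidence in $D$ is now a point $x_0\in Q_*$ of index $+1$. Put $x_1=x_-$.

*Step 2: make $a$ constant near an arc joining them.* By stability, assume $a$ is a diffeomorphism. Join $a(x_0)$ to $a(x_1)$ by an arc $T$ of diameter $O(\varepsilon)$, and let $\gamma_0=a^{-1}(T)$. Outside tiny balls around $x_0$ and $x_1$, arrange that $f|_{\gamma_0}$ misses $T$.

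Follow $a$ by the collapse of a sufficiently thin ball around $T$. During the radial homotopy to this collapse, the affected coincidences stay in the two tiny balls. So their total indices are unchanged, and Lemma C.1 reduces them to $x_0$ and $x_1$ again. Now $a\equiv y$ near $\gamma_0$ for some point $y$, and $f(Q_*)$ lies within $O(\varepsilon)$ of $y$.

*Step 3: build a zigzag.* Since $S^d$ is simply connected, $\gamma_0$ is homotopic with fixed ends to a path in $Q_*$. Sample the homotopy to obtain paths $\gamma_0,\dots,\gamma_N$ with $N\ge2$ and $\gamma_N\subset Q_*$, such that $f\gamma_i$ is within $\varepsilon$ of $f\gamma_{i+1}$.

Let a bar denote reversal. Perturb the concatenation $\gamma_0\bar\gamma_1\gamma_2\bar\gamma_3\cdots$ to an embedded arc $\Theta$, keeping $\gamma_0$ fixed. Its $i$-th leg runs from $x_i$ to $x_{i+1}$, and all the points $x_0,\dots,x_{N+1}$ lie in $Q_*$. By Lemma C.2, we may assume $a\equiv y$ on a neighborhood $O$ of $\Theta$.

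In $O\cap Q_*$, choose disjoint connected open neighborhoods $Q_i$ of $x_i$ for $i<N$, and $Q_N$ of the entire last leg. Their total indices are $+1,-1,0,\dots,0$.

*Step 4: cancel along the zigzag.* For $0\le i<N$, choose disjoint arcs $\alpha_i\subset O$, with $\alpha_i$ close to the part of $\Theta$ from $x_i$ to $x_{i+2}$. Up to $O(\varepsilon)$, the path $f\alpha_i$ goes out from $y$ and returns the same way. Apply Lemma C.4 with $Q=\bigcup_j Q_j$ to install on $\alpha_i$ the folded model with index $(-1)^i$ at its initial end.

The ends of these models contribute

- $+1$ in $Q_0$ and $-1$ in $Q_1$;
- $(-1)^i-(-1)^{i-2}=0$ in $Q_i$ for $2\le i<N$;
- $0$ in $Q_N$, where $\alpha_{N-2}$ and $\alpha_{N-1}$ end with opposite indices.

The remaining coincidences in each connected set $Q_i\setminus\bigcup_j\alpha_j$ therefore have total index zero. Remove them by Lemma C.1.

The only affected coincidences left are the ends of the arcs $\alpha_i$. Enclose these arcs in thin balls $D_i$ on which $f$ equals the folded model. By Lemma C.3, move each point $a(D_i)$ outside $f(D_i)$. This removes them all.

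Each round of $O(\varepsilon)$ changes above has disjoint supports, and the number of rounds is bounded. So the total change of $f$ is $O(\varepsilon)$, independently of $N$.

*Step 5: assemble the network.* After finitely many cancellations there are no coincidences. This is an open condition, so we may take $a$ to be a diffeomorphism isotopic to $-\mathrm{id}$. Put $\phi=-a$. Then $g=f\circ\phi^{-1}$ is antipode-free and equivariant, so it descends to an exponential layer with $\|v\|<\pi$. Subdividing the isotopy writes $\phi$ as a composition of maps near the identity, each of which is an exponential layer.

*Step 6: three layers on $S^d$.* Fix a point $x_*$. If $a(x_*)\ne-x_*$, join these two points by an arc $T$, arrange $f(a^{-1}T)\cap T=\emptyset$, and push $a(x_*)$ along $T$ by a flow supported near $T$. This creates no coincidence. So we may assume $\phi(x_*)=x_*$.

Use stereographic coordinates with $x_*=0$. The dilation $g_1(x)=\Lambda x$, with $\Lambda>0$, is antipode-free. The antipode of $g_1(x)$ is $-x/(\Lambda|x|^2)$. At a coincidence of this map with $\phi$ we have $|x|\,|\phi(x)|=1/\Lambda$. Hence $|x|$ is comparable to $\Lambda^{-1/2}$ for large $\Lambda$.

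All these coincidences therefore lie in the connected annulus $\Lambda^{-2/3}<|x|<\Lambda^{-1/3}$, on which both maps tend uniformly to 0 as $\Lambda\to\infty$. Their total index is zero, as before. Lemma C.1 gives a map $\phi'$, arbitrarily near $\phi$, such that $g_2=\phi'\circ g_1^{-1}$ is antipode-free. Then $g\circ g_2\circ g_1$ approximates $\Psi$. ∎

### C.2 Proof of Theorem 2.3

Every exponential layer $g$ on $S^2$ is a limit of antipode-free maps. To see this, normalize $g(x)+\eta\,x\times v(x)$ for small $\eta>0$. The vector $x\times v(x)$ is orthogonal to both $x$ and $g(x)$. So the result can equal $-x$ only if $v(x)=0$, and in that case it equals $x$.

Exponential layers on $\mathbb{RP}^2$ lift to exponential layers on $S^2$. It therefore suffices, for $M=S^2$ or $\mathbb{RP}^2$, to find an insert for which the hypothesis of Lemma B.2 cannot hold with antipode-free layers. Non-approximable targets form an open set, so they then include smooth maps.

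**The target.** In the open hemisphere centered at $p$, identify an open disc not containing $p$ with $\mathbb R^2$. Choose disjoint closed discs $\widehat D_1,\widehat D_2\subset\operatorname{int}B$. Write each as a smaller disc $D_i$ together with a collar $S^1\times[-2,2]$, where $\partial\widehat D_i=S^1\times\{2\}$. Define $\tau$ as follows.

- On the $i$-th collar, $\tau(\omega,s)=se_i$.
- The interior of $D_i$ maps homeomorphically onto $S^2\setminus\{-2e_i\}$, preserving orientation for $i=1$ and reversing it for $i=2$.
- The remaining pair of pants maps onto a Y-shaped tree in the hemisphere with ends $2e_1$, $2e_2$ and $p$. The preimages of these ends are exactly its three boundary circles.

The induced map $B/\partial B\to S^2$ has integer degree zero, so $\tau$ is an insert. Suppose Lemma B.2 gives $h_n^\pm$ with $g_n$ antipode-free.

Let $T_i=S^1\times[-1,1]$ be the middle of the $i$-th collar, and let $T_3=b(\tfrac32\mathbb D^2)$, a disc in the base.

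**Step 1: degrees.** For $f(x)\ne2e_i$, put $\delta_i^\pm(x)=\deg(h_n^\pm,\widehat D_i,h_n^\pm(x))$. By (1) this is locally constant, uniformly on compact sets.

The set $f^{-1}(2e_i)$ consists of $\partial\widehat D_i$ and finitely many points. So $\delta_i^\pm$ takes one value inside $\widehat D_i$ and one outside. A generic point of $S^2$ has exactly one preimage in $\widehat D_i$. Evaluating at a generic point of $D_i$ and at a generic base point, Lemma B.1(iv) and (iii) give
$$
\delta_i^\pm=1\ \text{ inside }\widehat D_i,\qquad\delta_i^\pm=\mu^\pm\ \text{ outside }\widehat D_i. \tag{3}
$$

Fix a large $n$ and drop it from the notation. The value $\delta_i^-(x)$ depends only on $h^-(x)$, and $\mu^-=0$. Hence $h^-(T_1)$, $h^-(T_2)$ and $h^-(T_3)$ are pairwise disjoint.

**Step 2: a three-term relation.** Identify $S^2$ with $\mathbb{CP}^1$, so that antipodal points are orthogonal lines. Fix, independently of $n$, a base point $x_\infty$ with $f(x_\infty)\notin2\mathbb D^2$. By (1), $h^+$ omits the value $h^+(x_\infty)$ on the two collars and on $T_3$. Choose unitary coordinates with $h^+(x_\infty)=[1:0]$, and write $h^+(x)=[\zeta(x):1]$ on those sets.

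Since $g_n$ is antipode-free, the lines $h^-(x)$ and $h^+(x)$ are never orthogonal. So there is a unique vector $\xi(x)$ in the line $h^-(x)$ whose orthogonal projection to the line $h^+(x)$ is $(\zeta(x),1)$. On $W=T_1\times T_2\times T_3$, define
$$
\Delta_{ij}=\det\bigl(\xi(x_i),\xi(x_j)\bigr),\qquad i\ne j.
$$
These functions are continuous, and they never vanish by Step 1.

If $\zeta(x_1)=\zeta(x_2)=\zeta(x_3)$, the three vectors $\xi(x_i)$ have the same projection to the same line. They therefore lie on a complex affine line, which gives
$$
\Delta_{12}+\Delta_{23}+\Delta_{31}=0. \tag{4}
$$

**Step 3: winding numbers.** Let $i\in\{1,2\}$ and $j\ne i$. We claim that $\Delta_{ij}$ has odd winding number as $x_i$ goes around $T_i$.

By connectedness, we may fix $x_j$ with $f(x_j)\notin[-2,2]e_i$. By (1), we may then let $x_i$ run over $\partial\widehat D_i$ instead. Over the disc $\widehat D_i$, choose a continuous nonzero vector $\xi_0(x)$ in the line $h^-(x)$. Let $(\eta_1,\eta_2)$ be its projection to the line $h^+(x)$, which is also nonzero. On the collar $\xi=\xi_0/\eta_2$, so
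$$
\Delta_{ij}=\det\bigl(\xi_0(x_i),\xi(x_j)\bigr)\big/\eta_2(x_i).
$$
The winding number of the numerator counts the preimages of $h^-(x_j)$ under $h^-$ in $\widehat D_i$. Its parity is $\delta_i^-(x_j)=0$. The winding number of the denominator counts the preimages of $[1:0]$ under $h^+$. Its parity is $\delta_i^+(x_\infty)=1$. This proves the claim.

Let $\alpha,\beta\in H^1(W)$ be the winding classes of $\Delta_{23}/\Delta_{12}$ and $\Delta_{31}/\Delta_{12}$. On the two circle factors of $W\cong S^1\times S^1\times\mathbb D^4$, they take the values $(1,0)$ and $(0,1)$. Hence $\alpha\smile\beta\ne0$.

**Step 4: the contradiction.** For $i=1,2$, let
$$
A_i=\{(x_i,x_3)\in T_i\times T_3:\ |f(x_i)-f(x_3)|>\tfrac14\}.
$$
The group $H^2(T_i\times T_3,A_i)$ is $\mathbb F_2$, detected on any slice $\{x_i\}\times T_3$. The map $f(x_i)-f(x_3)$ pulls back the generator of $H^2(\mathbb R^2,\mathbb R^2\setminus0)$ to the nonzero class. So does $\zeta(x_i)-\zeta(x_3)$, by (1) and because $\mu^+=1$.

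The preimages of $A_1$ and $A_2$ in $W$ cover $\partial W$. The product of the two classes therefore gives a class $\omega\in H^4(W,\partial W)$. Computed with $f$, it is the class of the linear isomorphism $(s_1,s_2,y)\mapsto(s_1e_1-y,\,s_2e_2-y)$ on the factor $\mathbb D^4$. Thus $\omega\ne0$, and $\omega\smile\alpha\smile\beta$ is the nonzero element of $H^6(W,\partial W)$.

It follows that the map
$$
\Bigl(\zeta(x_1)-\zeta(x_3),\ \ \zeta(x_2)-\zeta(x_3),\ \ \arg\frac{\Delta_{23}}{\Delta_{12}},\ \ \arg\frac{\Delta_{31}}{\Delta_{12}}\Bigr):\ W\to\mathbb C^2\times(\mathbb R/2\pi\mathbb Z)^2
$$
has odd degree over the origin, so it has a zero. At that zero, (4) holds, while its three terms are nonzero and have the same argument. This is impossible. ∎

### C.3 Proof of Theorem 3.1

For $W=S^i\times\mathbb D^{d-i}$, call $[S^i]\in H_i(W)$ the *sphere class* and $[\mathbb D^{d-i}]\in H_{d-i}(W,\partial W)$ the *disc class*. A subset *carries* a class if it contains a cycle, or relative cycle, that represents it. The following duality lemma is standard.

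**Lemma C.5.** *Let $1\le i\le d-1$ and $W=A\cup A'$, with $A,A'$ relatively open. Then $A$ carries the sphere class or $A'$ carries the disc class.*

*Proof.* Let $u$ generate $H^{d-i}(W,\partial W)=\mathbb F_2$. By Lefschetz duality, $u\frown[W]$ is the sphere class. If $A'$ does not carry the disc class, then $u$ restricts to zero on $(A',A'\cap\partial W)$. So $u$ is represented by a cocycle that vanishes on simplices in $A'$ and on simplices in $\partial W$. Subdivide the fundamental cycle until each simplex lies in $A$ or in $A'$. The cap product is then a cycle in $A$. ∎

We always lift an $r$-step to $\widetilde M$ along its homotopy. The lift is again an $r$-step, and it commutes with $\Gamma$.

**Proposition C.6.** *Let $K\subset X$ be compact, and suppose that $K$ lies in the base or that $K=X$. There is an insert $\tau$ with the following property. If $\Psi_\tau$ lies in the closure of $\mathcal S_r(M)$, then the lift of some element of $\mathcal S_r(M)$ maps $K$ into a closed ball of radius $2dr$.*

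*Proof.* **Step 1: the target.** Identify with $\mathbb R^d$ a neighborhood of $p$ that contains no other point of $P$, in such a way that $|p|=20d$. Let $Z$ be the closed ball of radius $21d$ about 0. Put $c_j=-10je_d$ for $-1\le j\le d-2$. Consider the two disjoint segments
$$
c_{d-2}+[-2,2]e_d,\qquad c_{d-2}+\tfrac12e_1+[-2,2]e_d .
$$

Let $K'=X$ if $K=X$, and $K'=\kappa(K)$ otherwise. Then $f(K)\subset K'$ for every insert. Cover $K'$ by the interiors of finitely many small closed balls $K_i$ such that

- $K_i$ misses one of the two segments, which we call $J_i$;
- $K_i\cup Z$ lies in a chart $O_i\cong\mathbb R^d$ of $X$.

Such charts exist because an isotopy fixing $Z$ can move any given point of $X$ into the original chart.

*Linking pieces.* For each $0\le j\le d-2$, embed a copy of $\{q\in\mathbb R^{j+1}:|q|\le6\}\times S^{d-j-1}$ in $\operatorname{int}B$, using disjoint balls for different $j$. Let $\nu_\pm$ be the poles of $S^{d-j-1}$, let $S_+$ be its closed upper hemisphere, and let $\bar\omega\in\mathbb D^{d-j-1}$ denote $\omega$ with its last coordinate deleted. Define
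$$
\begin{aligned}
V_j&=\{|q|\le1\}\times S^{d-j-1}, & S_j&=\{0\}\times S^{d-j-1},\\
U_j&=\{4\le|q|\le6\}\times S_+, & \Sigma_j&=\{|q|\le4\}\times\{\nu_+\}.
\end{aligned}
$$
Identify $U_j$ with $S^j\times\mathbb D^{d-j}$ by a bi-Lipschitz map. Then $\partial\Sigma_j$ represents the sphere class of $U_j$, and $S_j$ represents that of $V_j$. Prescribe
$$
\tau_0(q,\omega)=c_j+(q,\bar\omega)\quad\text{for }|q|\le2,\qquad
\tau_0(\omega',w)=c_{j-1}+(0,2w)\quad\text{on }U_j .
$$
Along each radius of $\Sigma_j$, let $\tau_0$ move linearly by $8e_d$ as $|q|$ goes from 2 to 3. As $|q|$ goes from 3 to 4, let it move linearly to its prescribed value on $U_j$. Neither $\tau_0(U_j)$ nor the image of $\Sigma_j\cap\{|q|\ge2\}$ meets $\tau_0(V_j)$.

The parts of $\{|q|<2\}\times S^{d-j-1}$ given by the two open hemispheres map homeomorphically onto the same open set. We call them the *upper* and *lower* sheets. Put $u_j=(0,\nu_+)$ and $v_j=(0,\nu_-)$.

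*Final pieces.* For each $K_i$, choose a further disjoint ball $\widehat D_i\subset\operatorname{int}B$. Write it as a smaller ball $D_i$ together with a shell $U_{d-1}^i=S^{d-1}\times[-1,1]$. On the shell, let $\tau_0(\omega',w)$ be the midpoint of $J_i$ plus $2we_d$. Extend $\tau_0$ over $D_i$ as a constant.

All prescribed values lie in the ball of radius $19d$. Extend $\tau_0$, with values in that ball, to a Lipschitz map on a slightly smaller concentric copy of $B$. Interpolate linearly to $p$ on the remaining shell. Then $\tau_0(B)\subset Z$ and $\tau_0^{-1}(P)=\partial B$.

*Marked balls.* Choose a Lipschitz path $\beta_j$ from $v_j$ to $\partial B$ that avoids every $D_i$. The curves $\tau_0\beta_k$ have measure zero. So the $j$-th upper sheet contains a point outside $V_j\cup\Sigma_j$ whose value $y_j$ lies on none of them.

Precompose $\tau_0$ with the collapse of a tiny ball $D_j'$ around that point. We take the support of the collapse inside the upper sheet and disjoint from $V_j$, $\Sigma_j$ and all $\beta_k$. Now $\tau_0$ is constant on each $D_i$ and each $D_j'$.

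*Bubbles.* On each of these balls, use polar coordinates $(\rho,\omega)$ with $\rho\le1$, and replace the constant value $y$ by
$$
y+R\sin(\pi\rho)\,\omega .
$$
This formula is read in the chart $O_i$ for $D_i$, and in the original chart for $D_j'$. The *inner sheet* $\rho<\frac12$ maps homeomorphically onto the open ball of radius $R$ about $y$. The *outer sheet* $\frac12<\rho<1$ maps homeomorphically onto the same ball with $y$ removed.

Take $R$ so large that this ball contains $Z$, and also $K_i$ in the case of $D_i$. Let $C_i$ be the preimage of $K_i$ in the inner sheet of $D_i$.

Each bubble contracts in its chart relative to its boundary, and it sends only finitely many points to $P$. So the resulting map $\tau$ is an insert. Suppose $\Psi_\tau$ lies in the closure of $\mathcal S_r(M)$, and let $h^\pm_n$ be given by Lemma B.2.

**Step 2: intersection numbers.** We establish the following, for large $n$. When $j+1=d-1$, the symbol $U_{j+1}$ stands for any of the shells $U^i_{d-1}$.

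(A) The sets $h_n^\pm(U_j)$ and $h_n^\pm(V_j)$ are disjoint, and $\Sigma_j\cdot_{h_n^\pm}S_j=1+\mu^\pm$.

(B) The disc classes of $U_{j+1}$ and $V_j$ have intersection number 1 under $h_n^+$.

(C) The sets $h_n^\pm(U^i_{d-1})$ and $h_n^\pm(C_i)$ are disjoint, and $\deg(h_n^\pm,\widehat D_i,h_n^\pm(x))=1+\mu^\pm$ for all $x\in C_i$.

The disjointness claims follow from (1).

For (A), the only pairs in $\Sigma_j\times S_j$ with equal $f$-values are $(u_j,u_j)$ and $(u_j,v_j)$, and both crossings are transverse. By Lemma B.1(ii) and (iv), it remains to show that $m(u_j,v_j)=\mu$. We deform the pair, using Lemma B.1(i) and (iii).

First move $u_j$ through the upper sheet to $\partial D_j'$, and then slightly into the outer sheet of that bubble. Its partner follows in the lower sheet. Both points are now regular. Next move the second point back to $v_j$ within the lower sheet, avoiding the value $y_j$, and then along $\beta_j$ and slightly into the base. Its partner follows in the outer sheet, which covers $Z\setminus\{y_j\}$. The final pair has merging number $\mu$ by definition.

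For (B), both $f(\partial U_{j+1})\cap f(V_j)$ and $f(U_{j+1})\cap f(\partial V_j)$ are empty. By (1), the intersection number is defined on relative homology classes. The discs $\{\omega'\}\times\mathbb D^{d-j-1}\subset U_{j+1}$ and $\{|q|\le1\}\times\{\nu_+\}\subset V_j$ have images that cross once, transversally, at a regular point of $V_j$. Lemmas B.1(ii) and B.2 give the claim.

For (C), note that $f(x)\notin J_i$. So the preimages of $f(x)$ in $\widehat D_i$ are $x$ and one point $x'$ of the outer sheet. By (1) and additivity, the degree is $m(x,x)+m(x,x')=1+m(x',x)$. Move $x'$ radially to $\partial D_i$, and then into the base along a path that avoids the other bubbles. Its partner follows in the inner sheet. Hence $m(x',x)=\mu$. The conclusion is uniform over $C_i$, because $C_i$ is connected and its image misses that of $\partial\widehat D_i$.

**Step 3: raising the dimension.** Fix a large $n$ and drop it from the notation. The critical layer is an $r$-step. So there is a homotopy $h_t$ from $h^-$ to $h^+$ whose tracks have length at most $r$. In particular,
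$$
h_t(x)=h_t(x')\ \text{ for some }t\quad\Longrightarrow\quad d_{\widetilde M}\bigl(h^+(x),h^+(x')\bigr)\le2r. \tag{5}
$$

The set $U_0$ consists of two discs, which $f$ maps homeomorphically onto the same ball. By Lemma B.2, their images under $h^+$ share a point $z_0$. Put $\ell(x)=d_{\widetilde M}(h^+(x),z_0)$. We claim that, for $0\le j\le d-1$,
$$
U_j\cap\{\ell<s\}\ \text{ carries the sphere class whenever }s>2jr. \tag{6}
$$

For $j=0$ this holds by the choice of $z_0$. Assume it for some $j\le d-2$, and take $2(j+1)r<s_1<s_2<s$. Choose a cycle $z\subset U_j\cap\{\ell<s_1-2r\}$ representing the sphere class. Adding a chain in $U_j$ to $\Sigma_j$ gives a chain $w$ with $\partial w=z$.

Suppose a cycle $z'\subset V_j\cap\{\ell>s_1\}$ represented the sphere class of $V_j$. By (5), $h_t(z)$ would miss $h_t(z')$ for all $t$, so $w\cdot_{h_t}z'$ would be constant. But by (A), this number equals 1 for $h^-$ and 0 for $h^+$. So there is no such cycle. By Lemma C.5, $V_j\cap\{\ell<s_2\}$ carries the disc class.

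By (B), the $h^+$-image of a representative of that class meets the image of every representative of the disc class of $U_{j+1}$. Hence $U_{j+1}\cap\{\ell>s_2\}$ does not carry the disc class. By Lemma C.5 again, $U_{j+1}\cap\{\ell<s\}$ carries the sphere class. This proves (6).

Now suppose $x\in C_i$ and $\ell(x)>2dr$. By (6), the sphere class of $U^i_{d-1}$ has a representative $z$ on which $\ell<\ell(x)-2r$. It bounds a chain $w$ obtained by adding a chain in the shell to $\widehat D_i$. By (5), the number $w\cdot_{h_t}\{x\}$ is constant in $t$. This contradicts (C). Therefore
$$
\ell\le2dr\quad\text{on every }C_i. \tag{7}
$$

**Step 4: covering $K$.** Put $C=\bigcup_i\operatorname{int}C_i$. For each $x\in K$ there is a point $v\in C$ with $f(v)=f(x)$. We claim that $m^+(x,v)=1$.

If $x$ is a base point, this is the identity $\mu^+=1$. It remains to treat the case $K=X$. Any two points of $C$ with the same value have $m^+=1$. This follows from Lemma B.2 when the value is outside $P$, and by local constancy when it is in $P$.

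By Lemma B.1(v), the truth of the claim at $x$ therefore does not depend on the choice of $v$. By Lemma B.1(i), the set of $x$ where it holds is open and closed. It contains the base, so it is all of $X$.

Lemma B.1(v) and compactness now give $h^+(K)\subset h^+(C)$ for large $n$. By (7), $h^+(K)$ lies within $2dr$ of $z_0$. ∎

**Proof of Theorem 3.1.** Suppose $\mathcal S_r(M)$ is universal. For each choice of $K$ below, let $h$ be the lift given by Proposition C.6.

(b) The action of $\Gamma$ is proper and cocompact. So there is an $N$ such that no closed ball of radius $2dr$ contains more than $N$ points of any orbit. Let $K$ consist of $N+1$ points of one orbit in the base. Since $h$ commutes with $\Gamma$, the set $h(K)$ also consists of $N+1$ points of one orbit. This is a contradiction.

(a) By (b), we may assume $\widetilde M$ is closed. Take $K=\widetilde M$. The map $h$ is homotopic to the identity, so it is surjective. Hence $\operatorname{rad}(\widetilde M)\le2dr$, contrary to assumption.

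(c) By (a), we may assume $\partial M\ne\emptyset$. Take $r$ so small that every subset of $M$ of diameter at most $4dr$ lies in a contractible chart. Let $M_0$ be the complement of an open boundary collar, and choose $B$ over that collar. Let $K$ be a compact subset of the base that projects onto $M_0$.

The map that $h$ induces on $M$ sends $M_0$ into a contractible chart, and it is homotopic to the identity. So the inclusion $M_0\to M$ is null-homotopic. It is also a homotopy equivalence, so $M$ is contractible, contrary to assumption. ∎

### C.4 Proof of Proposition 3.2

Identify $M$ with $\mathbb D^d$, and let $\Pi$ be the nearest-point projection onto this ball. Let $\Psi$ be any continuous self-map. For $0<t<1$ and $\rho=t^N$, define
$$
g_1(x)=tx,\qquad
g_2(x)=\Pi\Bigl(x+\rho\bigl[\Psi(\Pi(x/\rho))-\Pi(x/\rho)\bigr]\Bigr),\qquad
g_3(x)=\Pi(x/t).
$$
For $|x|\le\rho$ we have $g_2(x)=\rho\,\Psi(x/\rho)$. Hence $\Psi=g_3^N\circ g_2\circ g_1^N$.

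The three maps move points by at most $1-t$, $2\rho$ and $1/t-1$. Choosing $t$ near 1 and then $N$ large makes each of them arbitrarily close to the identity.

In any smooth embedding of $M$ in Euclidean space, such a map $g$ is the projected layer with the small residual $w(x)=g(x)-x$. By the Lipschitz bound on $P_M$ in Section 3, it is an $r$-step once it is close enough to the identity. ∎
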